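\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\EE}{\mathsf{E}}
\newcommand{\PP}{\mathsf{P}}
\newcommand{\Var}{\mathsf{Var}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Sym}{\operatorname{Sym}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\rd}{\,\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\e}{\varepsilon}
\newcommand{\G}{\mathfrak{G}}
\newcommand{\F}{\mathfrak{F}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\hd}{\mathrm{h}}
\newcommand{\tl}{\mathrm{t}}
\newcommand{\of}{\mathrm{o}}
\newcommand{\wick}[1]{{:}#1{:}}
\allowdisplaybreaks

\title{An expansion of the optimal transport map, with exact Wasserstein asymptotics, for the symmetric matrix normal approximation of the Wishart law}
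\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $\mathfrak W$ be a $d\times d$ Wishart matrix with shape $\alpha>d-1$ and positive definite scale $\Sigma$. We expand, in powers of $\alpha^{-1/2}$, the optimal transport map from the moment-matched symmetric matrix normal distribution to the law of $(\mathfrak W-\alpha\Sigma)/\sqrt\alpha$. The $L^2$ error after $N$ corrections is at most $C_N(d/\alpha)^{N/2}$ times the norm of the first correction, where $C_N$ depends only on $N$. Hence the squared quadratic Wasserstein distance has an expansion to all orders as $d/\alpha\to0$, uniformly in $\Sigma$. Its leading term is $K(\Sigma)/\alpha$, for an explicit rational function $K$ of the eigenvalues. When $d/\alpha\to0$, the Wasserstein distance of order one, which was bounded by Gaunt and Ouimet, is asymptotic to $\sqrt{K(\Sigma)/\alpha}$ if and only if $K(\Sigma)/\|\Sigma\|_2^2\to\infty$. This condition holds whenever the effective rank of $\Sigma$ diverges.
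\end{abstract}

\noindent\textbf{Keywords:} Brenier map; Cornish--Fisher expansion; symmetric matrix normal; Wasserstein distance; Wishart distribution.

\noindent\textbf{MSC2020:} 60F05; 49Q22; 60B20; 62E20; 62H10.

\section{Introduction}\label{sec:intro}

A standardized $d\times d$ Wishart matrix with large shape parameter $\alpha$ is close in law to a symmetric matrix normal (SN) matrix. In total variation, the approximation holds exactly when $d^3/\alpha\to0$ \cite{BDER,JL}; see \cite{RR} for the critical window, \cite{Meyer} for a non-asymptotic bound, and \cite{CW} for corrected approximations in higher dimensions. For the identity scale matrix, Stein's method gives Wasserstein bounds of order $\sqrt{d^3/\alpha}$ \cite{Mik,NZ}. Gaunt and Ouimet \cite{GO} developed Stein's method for the SN distribution and obtained an explicit Wasserstein bound for every real $\alpha>d-1$ and every scale $\Sigma$. For integer $\alpha$, the recent central limit theorem of Fang, Su, Wang and Wang \cite{FSWW} yields the order $d\tr(\Sigma)/\sqrt\alpha$.

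These bounds leave open the value of the Wasserstein distance and the coupling that attains it. Rio \cite{Rio} found the asymptotic constant in the univariate central limit theorem. Bonis \cite{Bonis} proved an analogous upper bound for isotropic sums in fixed dimension and conjectured that it is sharp. For matrix models invariant under conjugation, perturbative transport maps were constructed in \cite{BFG,GS} and expanded in the inverse matrix size in \cite{JNP}. A general scale matrix destroys this invariance, and the transport problem then involves arbitrarily many length scales.

In this paper, we expand the optimal transport map from the SN law to the standardized Wishart law to every order. The relative error is controlled by $d/\alpha$ alone, with no assumption on the spectrum of $\Sigma$. We deduce an expansion of the quadratic Wasserstein distance to all orders as $d/\alpha\to0$. In the same regime, we determine when the distance studied in \cite{GO} has the same leading term. This regime includes dimensions for which the two laws are asymptotically singular. The proof rearranges Bartlett's triangular map by measure-preserving flows. The idea of such a rearrangement comes from Brenier's polar factorization \cite{Brenier} and the algorithm of Angenent, Haker and Tannenbaum \cite{AHT}; the work here lies in making it uniform in $d$ and $\Sigma$.

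Section~\ref{sec:def} fixes the notation. The expansion of the optimal map is stated in Section~\ref{sec:map}, and its consequences for Wasserstein distances in Section~\ref{sec:dist}. All proofs are deferred to Section~\ref{sec:proofs}.

\section{Definitions and notation}\label{sec:def}

We write $\cS^d$ for the real symmetric $d\times d$ matrices, and $\|\cdot\|_F$ and $\|\cdot\|_2$ for the Frobenius and spectral norms. Let $\alpha>d-1$, let $\Sigma$ be positive definite, and let $\mathfrak W\sim\mathcal W_d(\alpha,\Sigma)$. Denote by $\mu_{\alpha,\Sigma}$ the law of $(\mathfrak W-\alpha\Sigma)/\sqrt\alpha$. Let $\G$ be a matrix from the Gaussian orthogonal ensemble (GOE), with variance $1$ off the diagonal and $2$ on it. The law $\gamma_\Sigma$ of $\Sigma^{1/2}\G\Sigma^{1/2}$ is the SN law with the same mean and covariance as $\mu_{\alpha,\Sigma}$. The Wasserstein distances of orders one and two on $(\cS^d,\|\cdot\|_F)$ are denoted by $d_{\mathrm W}$ and $d_{\mathrm W,2}$.

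By orthogonal invariance, we take $\Sigma=\mathrm{diag}(\lambda_1,\dots,\lambda_d)$ with $\lambda_1\ge\dots\ge\lambda_d>0$. Set
\[
\e=\alpha^{-1/2},\qquad \delta=\sqrt{d/\alpha},\qquad \ell(\Sigma)=\log\{e+\log(\lambda_1/\lambda_d)\}.
\]
The positive constants $C,c$ may depend on the order of an expansion and on the degrees of the polynomials involved. They never depend on $d$, $\alpha$ or $\Sigma$.

It is convenient to move $\Sigma$ from the measures to the metric. Put $\mu_\alpha=\mu_{\alpha,I_d}$ and $\gamma=\gamma_{I_d}$, and let
\[
\langle X,Y\rangle_\Sigma=\sum_{j,l}\lambda_j\lambda_lX_{jl}Y_{jl},\qquad |X|_\Sigma=\langle X,X\rangle_\Sigma^{1/2}=\|\Sigma^{1/2}X\Sigma^{1/2}\|_F.
\]
For a random matrix $\mathfrak X$ and a map $u:\cS^d\to\cS^d$, write $\|\mathfrak X\|_\Sigma^2=\EE|\mathfrak X|_\Sigma^2$ and $\|u\|_\Sigma=\|u(\G)\|_\Sigma$. By Brenier's theorem \cite{Brenier}, the optimal coupling of $\gamma$ and $\mu_\alpha$ for the cost $|X-Y|_\Sigma^2$ is unique and is given by a map $\cT_{\alpha,\Sigma}$. The change of variables $X\mapsto\Sigma^{1/2}X\Sigma^{1/2}$ turns it into the optimal map from $\gamma_\Sigma$ to $\mu_{\alpha,\Sigma}$, and
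\[
\cD(\Sigma):=d_{\mathrm W,2}(\mu_{\alpha,\Sigma},\gamma_\Sigma)^2=\|\cT_{\alpha,\Sigma}-\id\|_\Sigma^2 .
\]
Our leading constant is
\begin{equation}\label{eq:K}
K=K(\Sigma)=\frac13\sum_{i,j,l=1}^d c_{ijl}\,\beta_{ijl},\qquad \beta_{ijl}=\frac{\lambda_i\lambda_j\lambda_l}{\lambda_i+\lambda_j+\lambda_l},
\end{equation}
where $c_{ijl}$ equals $1$, $2$ or $8$ according as $\{i,j,l\}$ has three, two or one elements.

\begin{lemma}[Size of $K$]\label{lem:K}
The quantities
\[
K,\qquad\sum_{j\le l}j\lambda_j\lambda_l,\qquad\sum_{j\le l}j\{1+\log(l/j)\}\lambda_j\lambda_l,\qquad\sum_l l^2\lambda_l^2
\]
are within universal factors of each other. In particular, $\tr(\Sigma)^2\le CK$ and $\lambda_n^2\le CK/n^3$.
\end{lemma}

We use the coordinates $x_{jl}=X_{jl}$ for $j<l$ and $x_{jj}=X_{jj}/\sqrt2$, indexed by unordered pairs $a=\{j,l\}$. Under $\gamma$ they are independent standard normal variables. With $\omega_a=\lambda_j\lambda_l$, we have $\sum_ax_ay_a=\frac12\tr(XY)$ and $|X|_\Sigma^2=2\sum_a\omega_ax_a^2$.

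A \emph{field} is a polynomial map $u:\cS^d\to\cS^d$ with $\EE u(\G)=0$. Its coordinates have a unique expansion in Wick (Hermite) monomials,
\[
u_{a_1}(X)=\sum_{n\ge2}\ \sum_{a_2,\dots,a_n}A^{(n)}_{a_1\dots a_n}\,\wick{x_{a_2}\cdots x_{a_n}},
\]
where the tensor $A^{(n)}$ is symmetric in its last $n-1$ slots. Let $\Sym$ denote the average over permutations of all $n$ slots. We call $u$ a \emph{gradient} if it is the gradient of a polynomial for $\langle\cdot,\cdot\rangle_\Sigma$, that is, if each $\omega_{a_1}A^{(n)}_{a_1\dots a_n}$ is symmetric. We call $u$ \emph{solenoidal} if $\sum_a(x_au_a-\partial u_a/\partial x_a)=0$, that is, if each $\Sym A^{(n)}$ vanishes. Let $\Pi u$ be the field whose tensors are the entrywise products
\begin{equation}\label{eq:Pi}
n\,\theta^{(n)}\Sym A^{(n)},\qquad\text{where}\quad\theta^{(n)}_{a_1\dots a_n}=\frac{\omega_{a_1}^{-1}}{\omega_{a_1}^{-1}+\dots+\omega_{a_n}^{-1}}.
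\end{equation}
Then $\Pi u$ is a gradient, $u-\Pi u$ is solenoidal, and $\Pi$ fixes gradients.

A \emph{flattening} of a tensor is the matrix obtained by dividing its slots into two nonempty groups. Let $[A]$ be the largest spectral norm of a flattening of the entrywise absolute value $|A|$, and put $[u]=\sum_n[A^{(n)}]$. Finally, write $\partial_wu(X)=Du(X)[w(X)]$, where $D$ is the Fr\'echet derivative.

\begin{lemma}[Operations on fields]\label{lem:ops}
Let $u$ and $w$ be fields, with $w$ solenoidal. Then $\partial_wu$ is a field and, with $C$ depending only on the degrees,
\[
[\Pi u]\le C[u],\qquad\|\Pi u\|_\Sigma\le\|u\|_\Sigma,\qquad[\partial_wu]\le C[w][u],\qquad\|\partial_wu\|_\Sigma\le C[w]\,\|u\|_\Sigma .
\]
\end{lemma}

\section{Optimal transport from the SN distribution}\label{sec:map}

We begin with a coupling whose displacement is a gradient up to any prescribed order.

\begin{proposition}[A Cornish--Fisher coupling]\label{prop:coupling}
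There are gradient fields $v_1,v_2,\dots$, depending on $\Sigma$ but not on $\alpha$, such that $\deg v_k\le k+1$, $\|v_k\|_\Sigma\le C_kd^{(k-1)/2}\sqrt K$, and the following holds. For $N\ge1$ and $\delta\le1/2$, some coupling $(\G,\F)$ of $\gamma$ and $\mu_\alpha$ satisfies
\begin{equation}\label{eq:coupling}
\Big\|\F-\G-\sum_{k=1}^N\e^kv_k(\G)\Big\|_\Sigma\le C_N\,\delta^N\e\sqrt K .
\end{equation}
\end{proposition}

The fields can be computed by matching cumulants. Put $v_0=\id$, and let $\kappa(v_{k_1},\dots,v_{k_n})$ be the tensor of joint cumulants of the coordinates of $v_{k_1}(\G),\dots,v_{k_n}(\G)$. Let $\Gamma_n$ be the symmetric tensor with $\Gamma_n[X,\dots,X]=\frac12(n-1)!\tr(X^n)$.

\begin{proposition}[The coefficients]\label{prop:rec}
For $k\ge1$, the tensors of $v_k$ are given recursively by
\begin{equation}\label{eq:rec}
A_k^{(n)}=\frac{\theta^{(n)}}{(n-1)!}\bigg\{\mathbf 1_{\{n=k+2\}}\Gamma_n-\sum_{\substack{k_1+\dots+k_n=k\\0\le k_i<k}}\kappa(v_{k_1},\dots,v_{k_n})\bigg\},\qquad2\le n\le k+2 .
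\end{equation}
In particular, $v_k(-X)=(-1)^{k+1}v_k(X)$, and the first field has the matrix entries and norm
\begin{equation}\label{eq:v1}
v_1(X)_{jl}=\sum_{i=1}^d\frac{\lambda_i}{\lambda_i+\lambda_j+\lambda_l}\big(X_{ji}X_{il}-\EE[\G_{ji}\G_{il}]\big),\qquad\|v_1\|_\Sigma^2=K .
\end{equation}
\end{proposition}

To compare this coupling with the optimal one, we need to control the derivatives of the $v_k$.

\begin{proposition}[Regularity of the coefficients]\label{prop:reg}
For $X\in\cS^d$, the operator norm of $Dv_1(X)$ on $(\cS^d,|\cdot|_\Sigma)$ is at most $\|X\|_2$. That of $Dv_k(X)$ is at most $C_k\,\ell(\Sigma)^{C_k}(\sqrt d+\|X\|_2)^k$.
\end{proposition}

\begin{proposition}[Stability]\label{prop:stab}
For each $N\ge1$ there is $c_N>0$ with the following property. Suppose that $\delta\le c_N$, and that either $N=1$ or $\ell(\Sigma)\le\delta^{-c_N}$. Then every coupling $(\G',\F)$ of $\gamma$ and $\mu_\alpha$ satisfies
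\[
\Big\|\F-\G'-\sum_{k=1}^N\e^kv_k(\G')\Big\|_\Sigma^2\le C_N\big\{\|\F-\G'\|_\Sigma^2-\cD(\Sigma)\big\}+C_N\,\delta^{2N}\e^2K .
\]
\end{proposition}

We call the term in braces the \emph{excess cost} of the coupling. By cutting the spectrum at a suitable index, we remove the restriction on $\Sigma$ for the optimal coupling. This gives the main result.

\begin{theorem}[Expansion of the optimal map]\label{thm:map}
For every $N\ge1$ there is a constant $C_N$ such that, for all $d\ge1$, all real $\alpha>d-1$ and all positive definite $\Sigma$,
\[
\Big\|\cT_{\alpha,\Sigma}-\id-\sum_{k=1}^N\alpha^{-k/2}v_k\Big\|_\Sigma\le C_N\Big(\frac d\alpha\Big)^{N/2}\sqrt{\frac{K(\Sigma)}\alpha}.
\]
\end{theorem}

\section{The error of the SN approximation to the Wishart distribution}\label{sec:dist}

Gaunt and Ouimet \cite[Section~4]{GO} proved that, for $\alpha>d-1$,
\begin{equation}\label{eq:GO}
d_{\mathrm W}(\mu_{\alpha,\Sigma},\gamma_\Sigma)\le\frac{\|\Sigma^{-1}\|_2}{\sqrt{\pi\alpha}}\sqrt{\{(d+2)\tr(\Sigma)^2+\|\Sigma\|_F^2\}\{\tr(\Sigma)^2+\|\Sigma\|_F^2\}} .
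\end{equation}
Theorem~\ref{thm:map} yields an expansion of the larger distance $d_{\mathrm W,2}$. Its coefficients are
\[
K_k(\Sigma)=\sum_{i=1}^{2k-1}\EE\langle v_i(\G),v_{2k-i}(\G)\rangle_\Sigma ,\qquad k\geq1.
\]
By Propositions~\ref{prop:coupling} and~\ref{prop:rec}, these are rational functions of the eigenvalues, $K_1=K$, and $|K_k|\le C_kd^{k-1}K$.

\begin{theorem}[Quadratic Wasserstein distance]\label{thm:W2}
For every $m\ge0$ there is a constant $C_m$ such that, for all $d\ge1$, all real $\alpha>d-1$ and all positive definite $\Sigma$,
\begin{equation}\label{eq:W2}
\Big|d_{\mathrm W,2}(\mu_{\alpha,\Sigma},\gamma_\Sigma)^2-\sum_{k=1}^m\frac{K_k(\Sigma)}{\alpha^k}\Big|\le C_m\Big(\frac d\alpha\Big)^m\frac{K(\Sigma)}\alpha .
\end{equation}
For $\Sigma=I_d$ and $m=2$ this reads, with a universal constant in the error term,
\begin{equation}\label{eq:identity}
d_{\mathrm W,2}(\mu_{\alpha},\gamma)^2=\frac{d^3+3d^2+4d}{9\alpha}+\frac{31d^4+46d^3-329d^2-500d}{3888\,\alpha^2}+\mathcal O\Big(\frac{d^5}{\alpha^3}\Big).
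\end{equation}
\end{theorem}

In particular, for all admissible parameters,
\begin{equation}\label{eq:W1}
d_{\mathrm W}(\mu_{\alpha,\Sigma},\gamma_\Sigma)\le\min\{C,\,1+Cd/\alpha\}\sqrt{K(\Sigma)/\alpha}.
\end{equation}
The next theorem says when the leading term here is exact.

\begin{theorem}[Wasserstein distance of order one]\label{thm:W1}
Along any sequence of parameters $(d,\alpha,\Sigma)$ with $d/\alpha\to0$,
\[
\frac{d_{\mathrm W}(\mu_{\alpha,\Sigma},\gamma_\Sigma)}{\sqrt{K(\Sigma)/\alpha}}\to1\qquad\Longleftrightarrow\qquad\frac{K(\Sigma)}{\|\Sigma\|_2^2}\to\infty .
\]
By Lemma~\ref{lem:K}, the condition holds whenever the effective rank $\tr(\Sigma)/\|\Sigma\|_2$ tends to infinity.
\end{theorem}

\begin{remark}
Since $9\beta_{ijl}\le\lambda_i\lambda_j+\lambda_j\lambda_l+\lambda_l\lambda_i$, we have $9K\le(d+2)\tr(\Sigma)^2+(d+4)\|\Sigma\|_F^2$. The right-hand side of \eqref{eq:GO} therefore exceeds $\sqrt{K/\alpha}$ by a factor of at least $\|\Sigma^{-1}\|_2\tr(\Sigma)\ge d$. For $\Sigma=I_d$, $d\to\infty$ and $d/\alpha\to0$, it is asymptotic to $d^{5/2}/\sqrt{\pi\alpha}$, whereas the distance is asymptotic to $d^{3/2}/(3\sqrt\alpha)$. On the other hand, \eqref{eq:GO} is fully explicit, while the constants in our remainders are not. For fixed $d$ and $\Sigma=I_d$, the first term of \eqref{eq:identity} agrees with the constants of \cite{Bonis,Rio}.
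\end{remark}

\begin{remark}
By \eqref{eq:identity}, the limit points of $\alpha\cD(I_d)/K(I_d)$ as $d\to\infty$ and $d/\alpha\to y$ are $1+\frac{31}{432}y+\mathcal O(y^2)$. Thus the relative error $d/\alpha$ in \eqref{eq:W2} with $m=1$ is of the correct order, and the leading term ceases to be exact when $d$ is a small fixed fraction of $\alpha$. We do not claim that the full series converges. Nor do we identify the smaller constant for $d_{\mathrm W}$ when $K/\|\Sigma\|_2^2$ stays bounded.
\end{remark}

\section{Proofs}\label{sec:proofs}

We use the product formula for Wick monomials, and the diagram formula, which expresses their joint cumulants as sums over connected pairings; see \cite{PT}.

\subsection{Proof of Lemma~\ref{lem:K}}

For $i\le j\le l$ we have $\lambda_j\lambda_l/3\le\beta_{ijl}\le\lambda_j\lambda_l$, so the first two quantities are comparable. The second is at most the third and at least half the fourth. To bound the third by the fourth, multiply
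\[
2j\lambda_j\lambda_l\le l^{-1}\big\{(j/l)^{1/2}j^2\lambda_j^2+(l/j)^{1/2}l^2\lambda_l^2\big\}
\]
by $1+\log(l/j)$. Then sum the first term over $l\ge j$ and the second over $j\le l$. The resulting coefficients of $j^2\lambda_j^2$ and $l^2\lambda_l^2$ are bounded. The last two assertions follow from the second and fourth expressions, respectively.

\subsection{Proof of Lemma~\ref{lem:ops}}

The norm $[\,\cdot\,]$ is invariant under permutations of slots and increases with the absolute values of the entries. As $0\le\theta^{(n)}\le1$, the first bound follows. Gaussian integration by parts shows that gradients and solenoidal fields are orthogonal for $\|\cdot\|_\Sigma$, which gives the second.

By the product formula, the tensors of $\partial_wu$ are bounded linear combinations of contractions $A*B$, symmetrized in all slots but the first. Here $A$ is a tensor of $u$ and $B$ is a tensor of $w$. The contraction is over a nonempty set $L$ of slots, which does not contain the first slot of $A$. If all slots of $B$ are contracted, then $A*B=0$, because $A$ is symmetric in those slots and $\Sym B=0$. We may therefore assume that both $A$ and $B$ keep a free slot. In particular, $\partial_wu$ has mean zero.

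Divide the free slots into nonempty sets $I=I_A\cup I_B$ and $J=J_A\cup J_B$, where the subscript indicates the tensor. After exchanging $I$ and $J$ if necessary, both $I_A$ and $J_B$ are nonempty. The flattening $I\to J$ of $|A|*|B|$ is then the composition of the flattenings $I_A\to J_A\cup L$ of $|A|$ and $L\cup I_B\to J_B$ of $|B|$, each tensored with an identity. Hence $[A*B]\le[A][B]$, which proves the third bound.

Finally, fix the first index $a$ and flatten $B$ between $L$ and its free slots. The Euclidean norm of $(A*B)_{a,\cdot}$ is then at most $[B]$ times that of $A_{a,\cdot}$. By the orthogonality of Wick monomials, $\EE(\partial_wu)_a^2\le C[w]^2\,\EE u_a^2$ under $\gamma$. Summing against $2\omega_a$ gives the fourth bound.

\subsection{Proof of Proposition~\ref{prop:coupling}}

Say that a field $u$ has \emph{order} $k$ if it does not depend on $\alpha$ and
\[
\deg u\le k+1,\qquad[u]\le Cd^{k/2},\qquad\|u\|_\Sigma\le Cd^{(k-1)/2}\sqrt K .
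\]
Say that a map $S=S_\alpha$ is \emph{admissible} if it pushes $\gamma$ to $\mu_\alpha$ and there are fields $u_k$ of order $k$ with
\begin{equation}\label{eq:adm}
\Big\|S-\id-\sum_{k=1}^N\e^ku_k\Big\|_\Sigma\le C_N\delta^N\e\sqrt K\qquad\text{for all }N\ge0\text{ and }\delta\le1/2 .
\end{equation}

\emph{Step 1: Bartlett's map is admissible.} Let $Q_\nu$ be the increasing map that pushes $\mathcal N(0,1)$ to $\chi_\nu^2$, and let $\nu_j=\alpha-j+1$. Define
\begin{equation}\label{eq:Bartlett}
\begin{aligned}
S(X)_{jl}&=\e\,Q_{\nu_j}(x_{jj})^{1/2}X_{jl}+\e\sum_{i<j}X_{ij}X_{il}\qquad(j<l),\\
S(X)_{jj}&=\e\{Q_{\nu_j}(x_{jj})-\nu_j\}+\e\sum_{i<j}(X_{ij}^2-1).
\end{aligned}
\end{equation}
This map pushes $\gamma$ to $\mu_\alpha$ by Bartlett's decomposition \cite[Theorem~3.2.14]{Muirhead}, whose proof uses only the density and applies to real $\alpha>d-1$.

We need the Cornish--Fisher expansion \cite{FC} in $L^p$. There are polynomials $q_s$ of degree at most $s+1$, with $q_0(x)=\sqrt2x$, such that
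\begin{equation}\label{eq:CF}
\frac{Q_\nu-\nu}{\sqrt\nu}=\sum_{s=0}^N\nu^{-s/2}q_s+\mathcal O(\nu^{-(N+1)/2})\quad\text{in }L^p(\mathcal N(0,1)),\qquad\nu\ge1,\ p<\infty .
\end{equation}
To obtain this form, recall that the Edgeworth expansion of the $\chi_\nu^2$ distribution function holds uniformly to every order. On $|x|\le\sqrt{M\log\nu}$ the normal density is at least $\nu^{-M/2}/3$. So a sufficiently long Edgeworth expansion can be inverted there, with an error below any prescribed power of $1/\nu$. The surplus polynomial terms are $\mathcal O(\nu^{-(N+1)/2})$ in $L^p$. For large $M$, the range $|x|>\sqrt{M\log\nu}$ is negligible by the Cauchy--Schwarz inequality, since all moments involved are bounded. The $q_s$ are centered, because the left-hand side of \eqref{eq:CF} is.

The Taylor remainder of order $N$ of $\sqrt{1+y}$ is at most $C|y|^{N+1}$ on $[-1,\infty)$. Hence also $(Q_\nu/\nu)^{1/2}=\sum_{s\le N}\nu^{-s/2}p_s+\mathcal O(\nu^{-(N+1)/2})$ in $L^2$, with $p_0=1$ and $\deg p_s\le s$.

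Insert both expansions in \eqref{eq:Bartlett}, and expand the powers of $\nu_j=\e^{-2}\{1-(j-1)\e^2\}$. The coefficient $u_k$ of $\e^k$ is a bounded linear combination of the fields with entries
\begin{equation}\label{eq:pieces}
(j-1)^rp_s(x_{jj})X_{jl}\quad(j<l),\qquad(j-1)^rq_s(x_{jj})\quad(j=l),\qquad\text{where }2r+s=k,
\end{equation}
and, when $k=1$, of the field with entries $\sum_{i<j}\wick{X_{ij}X_{il}}$ for $j\le l$. For $j\le l$, the $(j,l)$ entry of $u_k$ has second moment at most $Cj^k$. If $j\le\alpha/2$, the same entry of the remainder in \eqref{eq:adm} has second moment at most $C(j\e^2)^{N+1}$. Lemma~\ref{lem:K} now gives \eqref{eq:adm} and the bound on $\|u_k\|_\Sigma$.

It remains to bound $[u_k]$. For $s=0$, the tensor of \eqref{eq:pieces} is a diagonal matrix with entries at most $d^r$. For $s\ge1$, each flattening is block diagonal according to $j$, and each block has at most $Cd$ nonzero entries, of size at most $Cd^r$. Its norm is thus at most $Cd^{r+1/2}\le Cd^{k/2}$. The tensor of the additional quadratic field has bounded entries and is supported on triples $\{j,l\},\{i,j\},\{i,l\}$. One member of such a triple leaves at most $Cd$ choices for the other two, and two members leave at most two choices for the third. Schur's test bounds the flattenings by $C\sqrt d$. So $S$ is admissible.

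For later use, we note that, for all $\alpha>d-1$,
\begin{equation}\label{eq:crude}
\EE\{S(\G)-\G\}_{jl}^2\le Cj\e^2\quad(j\le l),\qquad\text{and hence}\qquad\cD(\Sigma)\le C\e^2K .
\end{equation}
For $j\le\alpha/2$ this is the case $N=0$ above. For $j>\alpha/2$ it holds because the entries of $S(\G)$ and $\G$ have second moments at most $2$.

\emph{Step 2: flows.} Let $w$ be a solenoidal field, and let $\Phi_t$ be its flow, with explosion time $\zeta$. By Liouville's theorem, the injective map $\Phi_t$ preserves $\gamma$ on $\{\zeta>t\}$. Therefore
\[
\EE\int_0^{t\wedge\zeta}|w(\Phi_s(\G))|_\Sigma\rd s\le t\,\|w\|_\Sigma<\infty,
\]
which rules out explosion. So $\Phi_t$ is defined almost everywhere and preserves $\gamma$; compare \cite{Cruzeiro}. Taylor's formula along the flow and Minkowski's inequality then give, for every field $u$ and $t\geq0$,
\begin{equation}\label{eq:Lie}
\Big\|u\circ\Phi_t-\sum_{r<M}\frac{t^r}{r!}\partial_w^ru\Big\|_\Sigma\le\frac{t^M}{M!}\|\partial_w^Mu\|_\Sigma .
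\end{equation}

\emph{Step 3: induction.} Suppose that $S$ is admissible and that its first $k-1$ coefficients are gradients $v_1,\dots,v_{k-1}$. Put $v_k=\Pi u_k$ and $w=v_k-u_k$. By Lemma~\ref{lem:ops}, both have order $k$, and $w$ is solenoidal. Put $u_0=\id$, so that $\partial_wu_0=w$. The same lemma shows that $\partial_w^ru_l$ has order $l+rk$ whenever $l+r\ge1$.

The map $S\circ\Phi_{\e^k}$ pushes $\gamma$ to $\mu_\alpha$. Composition with $\Phi_{\e^k}$ does not change the norm of the remainder in \eqref{eq:adm}. For $0\le l\le N$, apply \eqref{eq:Lie} to $\e^lu_l$ with $t=\e^k$ and the least $M$ such that $l+Mk>N$. The error is at most $C\delta^{l+Mk-1}\e\sqrt K\le C\delta^N\e\sqrt K$. Thus $S\circ\Phi_{\e^k}$ is admissible, and its first $k$ coefficients are $v_1,\dots,v_{k-1}$ and $u_k+w=v_k$. After $N$ steps we obtain \eqref{eq:coupling}.

\subsection{Proof of Proposition~\ref{prop:rec}}

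For small $X$, the Wishart moment generating function gives
\[
\log\EE\exp\{\tfrac12\tr(X\F)\}=-\frac{\log\det(I_d-\e X)+\e\tr(X)}{2\e^2}=\sum_{n\ge2}\frac{\e^{n-2}}{2n}\tr(X^n),\qquad \F\sim\mu_\alpha .
\]
So the $n$th cumulant tensor of $\F$ is $\e^{n-2}\Gamma_n$. Fix $d$ and $\Sigma$, and let $\e\to0$. All moments of $\F$ stay bounded. By \eqref{eq:coupling} and the Cauchy--Schwarz inequality, the moments of $\F$ and of $\sum_{k=0}^N\e^kv_k(\G)$ differ by $\mathcal O(\e^{N+1})$, and hence so do their cumulants. Comparing coefficients of $\e^k$ gives
\[
\sum_{k_1+\dots+k_n=k}\kappa(v_{k_1},\dots,v_{k_n})=\mathbf 1_{\{n=k+2\}}\Gamma_n .
\]
Since $\kappa(v_k,v_0,\dots,v_0)=(n-1)!\,A_k^{(n)}$, the terms with some $k_i=k$ add up to $n!\Sym A_k^{(n)}$. Now \eqref{eq:rec} follows from $\Pi v_k=v_k$ and \eqref{eq:Pi}.

The parity follows by induction, as the right-hand side of \eqref{eq:rec} vanishes when $k+n$ is odd. For $k=1$, the only nonzero tensor is $\theta^{(3)}\Gamma_3/2$. We have $\frac12\Gamma_3[\,\cdot\,,X,X]=X^2$, and the value of $\theta^{(3)}$ at $(\{j,l\},\{i,j\},\{i,l\})$ is $\lambda_i/(\lambda_i+\lambda_j+\lambda_l)$. This gives the formula for $v_1$. Its summands are orthogonal and $\Var(\G_{ji}\G_{il})=c_{ijl}$, so
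\[
\|v_1\|_\Sigma^2=\sum_{i,j,l}c_{ijl}\,\beta_{ijl}\,\frac{\lambda_i}{\lambda_i+\lambda_j+\lambda_l}.
\]
Averaging over cyclic permutations of $(i,j,l)$ yields $K$.

\subsection{Proof of Proposition~\ref{prop:reg}}

The field $v_1$ is the gradient of
\begin{equation}\label{eq:phi}
\phi(X)=\frac13\sum_{i,j,l}\beta_{ijl}\,\wick{X_{ij}X_{jl}X_{li}} .
\end{equation}
Given $Y\in\cS^d$, let $z_l$ be the $l$th column of $\Sigma^{1/2}Y\Sigma^{1/2}$, and put $z_l(t)=\Sigma^{1/2}e^{-t\Sigma}z_l$. Then
\[
D^2\phi(X)[Y,Y]=2\sum_l\int_0^\infty e^{-t\lambda_l}\,z_l(t)^\top Xz_l(t)\rd t .
\]
Since $2\int_0^\infty\|z_l(t)\|_2^2\rd t=\|z_l\|_2^2$, this is at most $\|X\|_2|Y|_\Sigma^2$ in absolute value. The first assertion follows.

For the second, note that $v_k$ does not change when $\Sigma$ is rescaled, so we may assume $\lambda_1=1$. Give complex symmetric matrices the norm $\|X\|_\circ=\|X\|_2/\sqrt d$. Filling all slots but one of a tensor $A$ with matrices produces a matrix. Let $\|A\|_\star$ be the largest norm, with respect to $\|\cdot\|_\circ$, of the multilinear maps obtained in this way. On tensors with at least two slots, this norm has four properties.

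(a) The tensor of $v_0$ has norm $1$, and $\|\Gamma_n\|_\star\le Cd^{(n-2)/2}$. Indeed, the maps associated with $\Gamma_n$ are multiples of the symmetrized product of $n-1$ matrices.

(b) Contracting one slot of $A$ with one slot of $B$ gives a tensor of norm at most $\|A\|_\star\|B\|_\star$, since the associated maps are compositions.

(c) Contracting two slots of the same tensor multiplies the norm by at most $\EE\|\G\|_\circ^2\le C$. Indeed, it amounts to inserting $\G$ in both slots and taking the expectation.

(d) We have $\|\theta^{(n)}A\|_\star\le C\ell(\Sigma)^{n-1}\|A\|_\star$. To see this, let $g(y)=\exp(-e^y)$ and $h_r=\log(\omega_{a_1}/\omega_{a_r})$. Then
\[
\theta^{(n)}=\int_0^\infty e^{-t}\prod_{r=2}^ng(\log t+h_r)\rd t,\qquad g(y+h)=g(y)+\frac1{2\pi}\int_{\mathbb R}\widehat{g'}(s)\,e^{\ii sy}\,\frac{e^{\ii sh}-1}{\ii s}\rd s .
\]
Multiplication by $\omega_{a_r}^{\ii s}$ acts on slot $r$ as $X\mapsto\Sigma^{\ii s}X\Sigma^{\ii s}$. This is an isometry for $\|\cdot\|_\circ$, and it is within $2L|s|$ of the identity, where $L=\log(1/\lambda_d)$. So multiplication by $e^{\ii sh_r}-1$ has norm at most $\min(2,4L|s|)$. As $g'$ is a Schwartz function, multiplication by $g(y+h_r)$ has norm at most
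\[
1+C\int_{\mathbb R}|\widehat{g'}(s)|\min(|s|^{-1},L)\rd s\le C\log(e+L),
\]
uniformly in $y$. This proves (d).

By the diagram formula, $\kappa(v_{k_1},\dots,v_{k_n})$ is a sum of boundedly many connected contractions of tensors of $v_{k_1},\dots,v_{k_n}$, in which the $n$ first slots remain free. Apply (b) along a spanning tree of each diagram, and (c) to its remaining edges. Together with (a), (d) and \eqref{eq:rec}, induction on $k$ gives $\|A_k^{(n)}\|_\star\le C\ell(\Sigma)^Cd^{k/2}$.

The integral formula for Hermite polynomials reads $v_k(X)=\sum_n\EE A_k^{(n)}[\,\cdot\,,X+\ii\G,\dots,X+\ii\G]$. Hence the operator norm of $Dv_k(X)$ for $\|\cdot\|_\circ$ is at most $C\ell(\Sigma)^Cd^{k/2}(1+\|X\|_\circ)^k$, and so is its spectral radius. Since $v_k$ is a gradient, $Dv_k(X)$ is self-adjoint for $\langle\cdot,\cdot\rangle_\Sigma$. Its operator norm for $|\cdot|_\Sigma$ therefore equals its spectral radius, which completes the proof. This way of passing between norms is classical; see \cite{Lax}.

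\subsection{Proof of Proposition~\ref{prop:stab}}

Write $v=\sum_{k=1}^N\e^kv_k$ and $\rho=\delta^N\e\sqrt K$. Glue $(\G',\F)$ along $\F$ to the coupling $(\G,\F)$ of Proposition~\ref{prop:coupling}. Put $\Delta=\G-\G'$ and $\mathfrak R=\F-\G-v(\G)$, so that $\|\mathfrak R\|_\Sigma\le C\rho$.

Let $h$ be the supremum of the operator norm of $Dv$ on the segment from $\G$ to $\G'$. Let $R=1+\max(\|\G\|_2,\|\G'\|_2)/\sqrt d$. If $c_N$ is small, Proposition~\ref{prop:reg} and the hypotheses give $h\le\sum_{k=1}^N(\sqrt\delta R)^k$. Recall the GOE bound $\PP(\|\G\|_2>2\sqrt d+t)\le2e^{-t^2/4}$. It shows that $\EE h^8\le C$ and, since $\delta/d\le\e\le\delta$, that
\[
\PP(h>1/2)\le\PP(\sqrt\delta R>1/3)\le Ce^{-cd/\delta}\le C(\delta^N\e)^4 .
\]
Minkowski's inequality and Lemma~\ref{lem:K} give $\EE|\Delta|_\Sigma^8\le C\tr(\Sigma)^8\le CK^4$. By H\"older's inequality, $\EE[h^2|\Delta|_\Sigma^2\mathbf 1_{\{h>1/2\}}]\le C\rho^2$. Therefore
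\begin{equation}\label{eq:h}
\EE\big[\max(h,h^2)\,|\Delta|_\Sigma^2\big]\le\tfrac12\|\Delta\|_\Sigma^2+C\rho^2 .
\end{equation}

The field $v$ is the gradient of a polynomial $\psi$, and $\EE\psi(\G')=\EE\psi(\G)$. Taylor's formula thus gives $2|\EE\langle v(\G),\Delta\rangle_\Sigma|\le\EE[h|\Delta|_\Sigma^2]$. Using \eqref{eq:h} and $\|\F-\G\|_\Sigma^2\ge\cD(\Sigma)$, we obtain
\[
\|\F-\G'\|_\Sigma^2=\|\F-\G\|_\Sigma^2+\|\Delta\|_\Sigma^2+2\EE\langle v(\G)+\mathfrak R,\Delta\rangle_\Sigma\ge\cD(\Sigma)+\tfrac14\|\Delta\|_\Sigma^2-C\rho^2 .
\]
On the other hand, $\F-\G'-v(\G')=\mathfrak R+\Delta+v(\G)-v(\G')$. By \eqref{eq:h}, its squared norm is at most $C\|\Delta\|_\Sigma^2+C\rho^2$. The two estimates prove the proposition.

\subsection{Proof of Theorem~\ref{thm:map}}

Fix $d$, $\Sigma$ and $N$, and regard $\alpha=d/\delta^2$ as a function of $\delta$. In the Hilbert space of maps with norm $\|\cdot\|_\Sigma$, consider
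\[
f(\delta)=\frac{\cT_{\alpha,\Sigma}-\id}{\e\sqrt K},\qquad P(\delta)=\sum_{k=1}^N\delta^{k-1}\frac{v_k}{d^{(k-1)/2}\sqrt K}.
\]
We must show that $\|f(\delta)-P(\delta)\|_\Sigma\le C\delta^N$. By \eqref{eq:crude}, $\|f\|_\Sigma\le C$, and the coefficients of $P$ have norm at most $C$. It therefore suffices to treat $\delta\le t_0$, where $t_0>0$ is small and depends only on $N$.

\emph{Step 1: cutting the spectrum.} For $1\le n<d$, split a matrix $X$ into its leading $n\times n$ block $X_\hd$ (the head), the complementary principal block $X_\tl$ (the tail), and the $n\times(d-n)$ block $X_\of$. Put
\[
b_n=\Big(\sum_j\min(j,n)\lambda_j\Big)\Big(\sum_{l>n}\lambda_l\Big).
\]
We claim that
\begin{equation}\label{eq:cut}
\sqrt{\cD(\Sigma_\hd)+\cD(\Sigma_\tl)}\le\sqrt{\cD(\Sigma)}\le\sqrt{\cD(\Sigma_\hd)+\cD(\Sigma_\tl)}+C\e\sqrt{b_n}.
\end{equation}
The first inequality holds because principal blocks of Wishart and GOE matrices are again Wishart, with the same $\alpha$, and GOE.

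For the second, let $\F=S(\G)$ with $S$ as in \eqref{eq:Bartlett}. Then $\F_\hd$ depends only on $\G_\hd$, while $\F_\tl$ is the sum of $\e(\G_\of^\top\G_\of-nI_{d-n})$ and a function of $\G_\tl$. Replace $\G_\of$ in this sum by an independent copy, and call the result $\widetilde\F_\tl$. The matrix $\widetilde\F$ with blocks $\F_\hd,\G_\of,\widetilde\F_\tl$ has independent blocks, so it can be coupled with $\gamma$ at cost $\cD(\Sigma_\hd)+\cD(\Sigma_\tl)$. Moreover, by \eqref{eq:crude},
\[
\|\F-\widetilde\F\|_\Sigma^2\le C\e^2\sum_{j\le n<l}j\lambda_j\lambda_l+C\e^2n\Big(\sum_{l>n}\lambda_l\Big)^2=C\e^2b_n .
\]
This proves \eqref{eq:cut}. Summing over the powers of two below $d$ and using Lemma~\ref{lem:K}, we also have
\begin{equation}\label{eq:sum}
\sum_{n=1,2,4,\dots}b_n\le C\sum_{j\le l}j\{1+\log(l/j)\}\lambda_j\lambda_l\le CK .
\end{equation}

\emph{Step 2: local polynomial approximation.} Fix $t\le t_0$. We construct a polynomial $P_t$ of degree less than $N$, with coefficients in our Hilbert space, such that
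\begin{equation}\label{eq:local}
\|f(\delta)-P_t(\delta)\|_\Sigma\le Ct^N\qquad\text{for }t/4\le\delta\le t .
\end{equation}
Let $\eta=t^{4N}$ and $J=\lceil1/\eta\rceil$. If $\eta d<2^J$, take $n=0$, so that the head is empty. Otherwise, \eqref{eq:sum} lets us choose $n$ with $b_n\le C\eta K$ among the $J$ largest powers of two not exceeding $\eta d$. In both cases, by \eqref{eq:cut} and \eqref{eq:crude},
\begin{equation}\label{eq:choice}
n\le\eta d,\qquad n+1\ge2^{-J}\eta d,\qquad\cD(\Sigma)-\cD(\Sigma_\hd)-\cD(\Sigma_\tl)\le Ct^{2N}\e^2K .
\end{equation}
Next, raise the small eigenvalues of the tail by setting
\[
\Sigma'=\Sigma_\tl+\tau\lambda_{n+1}I_{d-n},\qquad\tau=8^{-J}\eta^5 .
\]
Lemma~\ref{lem:K} and \eqref{eq:choice} give $\tau\lambda_{n+1}^2d^3\le C\eta^2K$, and then $K(\Sigma')\le CK$. The condition number of $\Sigma'$ is at most $2/\tau$, so $\ell(\Sigma')\le C\log(1/t)$. Neither $n$ nor $\Sigma'$ depends on $\delta$.

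Let $\delta\in[t/4,t]$, $\F=\cT_{\alpha,\Sigma}(\G)$ and $\Delta=\F-\G$. The cost $\cD(\Sigma)$ is the sum of the costs of the blocks. By \eqref{eq:choice}, each of the following nonnegative quantities is therefore at most $Ct^{2N}\e^2K$: the contribution of $\Delta_\of$ to $\|\Delta\|_\Sigma^2$, the excess cost of $(\G_\hd,\F_\hd)$ for $\Sigma_\hd$, and the excess cost of $(\G_\tl,\F_\tl)$ for $\Sigma_\tl$. The last bound also holds for $\Sigma'$. Indeed, $\cD(\Sigma')\ge\cD(\Sigma_\tl)$ and $\EE\Delta_{jl}^2\le8$, so that
\[
\|\Delta_\tl\|_{\Sigma'}^2-\|\Delta_\tl\|_{\Sigma_\tl}^2\le24\,d^2\tau\lambda_{n+1}^2\le C\eta^2K/d\le C\eta\,\e^2K .
\]

Apply Proposition~\ref{prop:stab} to the head with one term, noting that $n/\alpha\le\eta$ and $K(\Sigma_\hd)\le K$. Apply it to the tail with $N$ terms and scale $\Sigma'$; this is allowed because $\ell(\Sigma')\le t^{-c_N}$ when $t_0$ is small. Write $v_1^\hd$ and $v_k'$ for the fields of $\Sigma_\hd$ and $\Sigma'$. Since $|\cdot|_{\Sigma_\tl}\le|\cdot|_{\Sigma'}$, we get
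\[
\|\Delta_\hd-\e v_1^\hd(\G_\hd)\|_{\Sigma_\hd}^2+\Big\|\Delta_\tl-\sum_{k=1}^N\e^kv_k'(\G_\tl)\Big\|_{\Sigma_\tl}^2\le Ct^{2N}\e^2K .
\]
Thus \eqref{eq:local} holds for the block diagonal map $P_t(\delta)$ with blocks $K^{-1/2}v_1^\hd$ and $K^{-1/2}\sum_{k=1}^N(\delta/\sqrt d)^{k-1}v_k'$.

\emph{Step 3: patching.} We use Campanato's argument \cite{Campanato}. By \eqref{eq:local}, $\|P_t-P_{t/2}\|_\Sigma\le Ct^N$ on $[t/4,t/2]$. Lagrange interpolation shows that the coefficient of $\delta^r$ in $P_t-P_{t/2}$ has norm at most $Ct^{N-r}$, for $0\le r<N$. Along $t=2^{-s}t_0$, the polynomials $P_t$ therefore converge to a polynomial $P_*$ of degree less than $N$. The coefficient of $\delta^r$ in $P_t-P_*$ again has norm at most $Ct^{N-r}$. Hence $\|f(\delta)-P_*(\delta)\|_\Sigma\le C\delta^N$ on $(0,t_0]$, with $C$ depending only on $N$.

It remains to identify $P_*$. For our fixed $\Sigma$, Proposition~\ref{prop:stab} applies to the optimal coupling for all sufficiently small $\delta$, and gives $\|f(\delta)-P(\delta)\|_\Sigma=\mathcal O(\delta^N)$ as $\delta\to0$. Since $P$ and $P_*$ have degree less than $N$, they coincide. This proves the theorem.

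\subsection{Proof of Theorem~\ref{thm:W2}}

If $m=0$ or $\delta\ge1$, then \eqref{eq:W2} follows from \eqref{eq:crude} and $|K_k|\le Cd^{k-1}K$. Otherwise, Theorem~\ref{thm:map} with $N=2m$ gives
\[
\cD(\Sigma)=\sum_{i,j=1}^{2m}\e^{i+j}\,\EE\langle v_i(\G),v_j(\G)\rangle_\Sigma+\mathcal O(\delta^{2m}\e^2K).
\]
The terms with $i+j$ odd vanish by parity, and those with $i+j\ge2m+2$ are $\mathcal O(\delta^{2m}\e^2K)$. This proves \eqref{eq:W2}.

Now let $\Sigma=I_d$, so that $K=(d^3+3d^2+4d)/9$. Evaluate all fields at $\G$, and write $(u,w)=\EE\tr(uw)$. By \eqref{eq:v1}, $v_1=Y/3$ with $Y=\G^2-(d+1)I_d$. The Wick expansion of $\G Y$ is $H+L$, where $H=\wick{\G^3}$ and $L=(d+2)\G+\tr(\G)I_d$. The diagram formula gives
\[
\kappa(v_1,v_1)[X,X]=\tfrac1{18}\{(d+2)\tr(X^2)+\tr(X)^2\},\qquad\kappa(v_1,v_1,v_0,v_0)[X,X,X,X]=\tfrac49\tr(X^4).
\]
Here $\theta^{(n)}=1/n$, and \eqref{eq:rec} yields $v_2=H/36-L/18$.

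Since $\EE\tr(\F^3)$ is linear in $\e$ for $\F\sim\mu_\alpha$, the coefficient of $\e^3$ in $\EE\tr\{(\sum_k\e^kv_k)^3\}$ vanishes. This says that
\[
9(v_1,v_3)+2(H+L,v_2)+\tfrac1{27}\EE\tr(Y^3)=0 .
\]
Consequently,
\[
K_2(I_d)=(v_2,v_2)+2(v_1,v_3)=\tfrac1{36}(L,L)-\tfrac5{432}(H,H)-\tfrac2{243}\EE\tr(Y^3).
\]
The GOE moments $\EE\tr(\G^2)=d^2+d$, $\EE\tr(\G^4)=2d^3+5d^2+5d$ and $\EE\tr(\G^6)=5d^4+22d^3+52d^2+41d$ give
\begin{gather*}
(L,L)=d^4+5d^3+14d^2+12d,\qquad(H,H)=d^4+6d^3+21d^2+20d,\\
\EE\tr(Y^3)=d^4+7d^3+28d^2+28d .
\end{gather*}
Substitution proves \eqref{eq:identity}.

\subsection{Proof of Theorem~\ref{thm:W1}}

By homogeneity, assume that $K=1$. The condition becomes $\lambda_1\to0$. Let $(\G,\F)$ be the coupling of Proposition~\ref{prop:coupling} with $N=1$, and put $\Delta=\F-\G$. Then
\begin{equation}\label{eq:first}
\|\Delta/\e-v_1(\G)\|_\Sigma\to0,\qquad d_{\mathrm W}(\mu_{\alpha,\Sigma},\gamma_\Sigma)/\e\le\EE|v_1(\G)|_\Sigma+o(1)\le1+o(1).
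\end{equation}

Suppose first that $\lambda_1$ stays bounded away from zero along a subsequence. By \eqref{eq:v1}, $\lambda_1v_1(\G)_{11}$ is the sum of $\lambda_1(\G_{11}^2-2)/3$ and an independent variable with second moment at most $1$. So $\PP(|v_1(\G)|_\Sigma\ge2)\ge p$ along the subsequence, for some $p>0$. It follows that $2-2\EE|v_1(\G)|_\Sigma=\EE(|v_1(\G)|_\Sigma-1)^2\ge p$. By \eqref{eq:first}, the ratio in the theorem does not tend to $1$.

From now on, suppose that $\lambda_1\to0$. We turn the potential $\phi$ of \eqref{eq:phi} into a Lipschitz test function.

\emph{Step 1: concentration.} Let $B_{abc}$ be the tensor of $v_1$ multiplied by $\sqrt{2\omega_a}$, and regard each $B_a$ as a symmetric matrix. Then $\sum B_{abc}^2=1/2$, and the product formula gives
\[
|v_1(X)|_\Sigma^2-1=\sum_a\wick{(x^\top B_ax)^2}+4\sum_a\wick{x^\top B_a^2x}.
\]
The two kernels are Gram matrices of flattenings of $B$. Hence $\Var(|v_1(\G)|_\Sigma^2)\le C[B]^2$. The entry of $B$ at $(\{j,l\},\{i,j\},\{i,l\})$ has square at most $C\beta_{ijl}$, and any two of its indices leave at most two choices for the third. Thus
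\[
[B]^2\le C\max_{j,l}\sum_i\beta_{ijl}\le C\lambda_1\tr(\Sigma)\le C\lambda_1,
\]
and $|v_1(\G)|_\Sigma^2\to1$ in $L^2$.

Let $n$ range over $0,1,3,7,\dots$, and let $X_{[n]}$ be the leading principal block of $X$ of size $\min(n,d)$. Let $\phi_n$ be the part of the sum \eqref{eq:phi} with $i,j,l\le n$, and let $g_n$ be its gradient. Thus $\phi_0=0$, and $\phi_n=\phi$ for $n\ge d$. By Proposition~\ref{prop:reg}, the Hessian of $\phi_n$ at $X$ has norm at most $\|X_{[n]}\|_2$. Since $g_n(\G)=\EE[v_1(\G)\mid\G_{[n]}]$, the inequalities of Jensen and Doob give
\begin{equation}\label{eq:grad}
\max_n|g_n(\G)|_\Sigma\le1+o_\PP(1).
\end{equation}
If one of $i,j,l$ exceeds $n$, then $\beta_{ijl}\le\lambda_1\lambda_{n+1}\le C\lambda_1(n+1)^{-3/2}$. Also, $\sum\beta_{ijl}\le3$. By the orthogonality of Wick monomials,
\begin{equation}\label{eq:tail}
\sum_n(n+1)\,\EE\{\phi(\G)-\phi_n(\G)\}^2\le C\lambda_1\sum_n(n+1)^{-1/2}\to0 .
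\end{equation}

\emph{Step 2: the test function.} Fix $\eta\in(0,1)$ and $M\ge1$. Let $\mathcal A$ be the set of $X\in\cS^d$ such that, for all $n$,
\begin{equation}\label{eq:good}
\|X_{[n]}\|_2\le M\sqrt{n+1},\qquad|g_n(X)|_\Sigma\le1+\eta,\qquad|\phi(X)-\phi_n(X)|\le\frac{\eta^2}{M\sqrt{n+1}}.
\end{equation}
Let $X,Y\in\mathcal A$ and $t=|X-Y|_\Sigma>0$. Take the largest $n$ with $M\sqrt{n+1}\,t\le\eta$, or $n=0$ if there is none. The first condition in \eqref{eq:good} is convex, so Taylor's formula gives $|\phi_n(X)-\phi_n(Y)|\le(1+2\eta)t$; this is trivial for $n=0$. Since $M\sqrt{2(n+1)}\,t>\eta$, the third condition bounds $|\phi-\phi_n|$ by $\sqrt2\,\eta t$ at both points. Hence $\phi$ is $(1+5\eta)$-Lipschitz on $\mathcal A$. By McShane's theorem, it agrees on $\mathcal A$ with a $(1+5\eta)$-Lipschitz function $h$ on $(\cS^d,|\cdot|_\Sigma)$.

\emph{Step 3: evaluation.} For a unit vector $y$, we have $y^\top\G y\sim\mathcal N(0,2)$, and $y^\top\F y$ has the law of $\e(\chi_\alpha^2-\alpha)$. Consider the leading block of size $r\le d\le\alpha$ of either matrix. Bernstein's inequality and a $1/4$-net of the sphere show that its norm exceeds $M\sqrt r$ with probability at most $2\cdot9^re^{-cMr}$. So we can fix $M=M(\eta)$ such that, with probability at least $1-\eta^2$, both $\G$ and $\F$ satisfy the first condition in \eqref{eq:good} for all $n$.

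On that event, the Hessians of all the $\phi_n$ are bounded by $M\sqrt{2d}$ on the segment from $\G$ to $\F$. Moreover, $\sqrt d\,\|\Delta\|_\Sigma\le C\delta\to0$. Thus, on that event, \eqref{eq:grad} holds uniformly along the segment, and $\sqrt d\max_n|\phi_n(\F)-\phi_n(\G)|=o_\PP(1)$. The third condition in \eqref{eq:good} is void unless $n+1\le d$. Together with \eqref{eq:tail}, this shows that the event $\mathcal E=\{\G,\F\in\mathcal A\}$ has probability at least $1-\eta^2-o(1)$.

Use Taylor's formula for $\phi$ on $\mathcal E$, and the Lipschitz bound for $h$ on its complement. This gives
\[
\EE\big|h(\F)-h(\G)-\langle v_1(\G),\Delta\rangle_\Sigma\big|\le M\sqrt d\,\|\Delta\|_\Sigma^2+\EE\big[(6+|v_1(\G)|_\Sigma)\,|\Delta|_\Sigma\mathbf 1_{\mathcal E^c}\big]\le\e\{C\eta+o(1)\},
\]
where the last step uses the Cauchy--Schwarz inequality and Step~1. By \eqref{eq:first}, $\EE\langle v_1(\G),\Delta\rangle_\Sigma=\e\{1+o(1)\}$. Therefore
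\[
\liminf\frac{d_{\mathrm W}(\mu_{\alpha,\Sigma},\gamma_\Sigma)}\e\ge\frac{1-C\eta}{1+5\eta}.
\]
Letting $\eta\downarrow0$ and recalling the upper bound in \eqref{eq:first} finishes the proof.

\end{document}
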